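# The price of nondegeneracy in optimality conditions over convex feasible sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The KKT theorem of Martínez-Legaz for convex feasible sets assumes that the active constraints are nondegenerate. We determine how much can be gained by weakening this assumption for smooth constraints. Suppose that a closed convex set with nonempty interior is defined by $m$ inequalities of class $C^1$, and that the KKT conditions are necessary for every linear objective. Then the set is also defined by $2^{m-1}$ nondegenerate differentiable inequalities. In dimension $3m-2$ this number is optimal, even if the new constraints need only be continuous and Gateaux differentiable where active. If the original constraints are merely differentiable, no finite number suffices, already for $m=3$ in $\mathbb R^4$. Both negative results have analogues for tangentially convex constraints whose subdifferentials have bounded dimension.

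## 1 Introduction

Lasserre [8] showed that the KKT conditions characterize the minimizers of a differentiable convex function over a convex set defined by differentiable, possibly nonconvex, inequalities, provided that Slater's condition holds and no active gradient vanishes. Dutta and Lalitha [4] treated Clarke regular constraints, and Martínez-Legaz [10, Theorem 9] obtained both results from one theorem on tangentially convex constraints. The nondegeneracy assumed in these papers is not necessary for the existence of multipliers, and the weakest condition that is necessary is known [3, 5]. However, all such conditions concern the inequalities, and a set can be defined by many systems of inequalities. One may therefore ask whether a weaker hypothesis would reach new feasible sets, or reach the same sets with fewer constraints.

Theorem 10 answers this question. For $C^1$ constraints, no weakening reaches a new convex set with nonempty interior, but $m$ constraints may do the work of $2^{m-1}$ nondegenerate differentiable ones, and never of more. For merely differentiable constraints, there are new sets. Thus the difference between differentiability and continuous differentiability, which motivated [10], decides the answer. We also give a set for which Lasserre's theorem needs $2^{m-1}$ constraints, while the theorem of [10] needs two, with single-valued subdifferentials.

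The closest earlier work we know is that of Lu [9] and of Andreani, da Rosa and Secchin [1]. Under constant rank assumptions, they restore the Mangasarian–Fromovitz condition locally, by deleting inequalities or turning them into equalities. Here no rank assumption is made on the original system, the reformulation is global, and new functions are needed. We construct them by halving the boundary repeatedly (Proposition 5) and applying an extension theorem of Aversa, Laczkovich and Preiss [2].

Differentiable will mean Fréchet differentiable. We write $N_S(x)$ for the normal cone and $t_\pm:=\max\{\pm t,0\}$. The cone $T_F(x)$ consists of all limits of $(z_l-x)/t_l$ with $z_l\in F$ and $t_l\downarrow0$. A function $g$ is tangentially convex at $x$ if its one-sided directional derivative $g'(x,\cdot)$ is finite and convex; this derivative is then the support function of a compact convex set $\partial_Tg(x)$ [10, 11]. For convex analysis we refer to [12], and for Baire one functions to [6, §24].

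## 2 Results

Throughout, $S$ is a closed convex proper subset of $\mathbb R^n$ with nonempty interior.

**Definition 1** *A description of $S$ is a finite family of continuous functions $g_i:\mathbb R^n\to\mathbb R$ such that $S=\{x: g_i(x)\le0\ \forall i\}$ and $g_i$ is tangentially convex at $x$ whenever $x\in S$ and $i\in I(x):=\{i:g_i(x)=0\}$. The description is*

- *qualified if $N_S(x)=\sum_{i\in I(x)}\mathbb R_+\partial_Tg_i(x)$ for every $x\in S$;*
- *nondegenerate if $0\notin\partial_Tg_i(x)$ for every $x\in S$ and $i\in I(x)$;*
- *of rank at most $r$ if all these sets $\partial_Tg_i(x)$ span subspaces of dimension at most $r$.*

A description is qualified exactly when KKT multipliers exist at every minimizer of every linear objective. Hence no improvement of [10, Theorem 9] can apply at all points of a description that is not qualified.

We always have $\partial_Tg_i(x)\subseteq N_S(x)$ for $i\in I(x)$, since $g_i'(x,z-x)\le0$ for $z\in S$. So in a nondegenerate description every interior point is a Slater point, and by [10, Theorem 9] the description is qualified.

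Constraints that are Gateaux differentiable where active have rank at most one. Some bound on the rank is needed for our question to have content: if $0\in\operatorname{int}S$, the gauge of $S$ minus one is by itself a nondegenerate description.

**Remark 2** *The manuscript of [10] requires $0\notin\partial_Tg_i(\bar x)$ for some active index. This must be read as "every", as we do here. Indeed, $-x_1$ and $\max\{-x_1,-x_2(x_1^2+x_2^2)\}$ describe $\mathbb R^2_+$ and satisfy the stated hypotheses at the origin, where the objective $x_2$ has no multipliers.*

We begin with a geometric property of qualified descriptions.

**Lemma 3** *Let $(g_i)$ be a qualified description of $S$ by differentiable functions, $x\in\operatorname{bd}S$ and $d\in T_{\operatorname{bd}S}(x)$. Then $\nabla g_i(x)\ne0$ and $\langle\nabla g_i(x),d\rangle=0$ for some $i\in I(x)$.*

**Proof.** Let $(z_l-x)/t_l\to d$ with $z_l\in\operatorname{bd}S$, and take unit vectors $v_l\in N_S(z_l)$. A cluster point $v$ of $(v_l)$ lies in $N_S(x)$, and $\langle v,d\rangle\ge0$ because $\langle v_l,z_l-x\rangle\ge0$. Now $v$ is a nonzero conic combination of active gradients, each of which satisfies $\langle\nabla g_i(x),d\rangle\le0$. The claim follows. ■

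**Definition 4** *A set $F\subseteq\operatorname{bd}S$ is a sheet if there is a Baire one map $\nu:F\to\mathbb R^n\setminus\{0\}$ such that, for every $x\in F$, the vector $\nu(x)$ belongs to $N_S(x)$ and is orthogonal to $T_F(x)$.*

The next result is the key to the upper bound.

**Proposition 5** *Let $g_1,\dots,g_m$ be a description of $S$ by $C^1$ functions and $U\subseteq\mathbb R^n$ be open. Let $F\subseteq U\cap\operatorname{bd}S$ and $F_i\subseteq F\cap g_i^{-1}(0)$ be closed in $U$. Assume that no point lies in more than $k\ge1$ of the sets $F_i$, and that*

$$\forall x\in F\ \ \forall d\in T_F(x)\ \ \exists i:\quad x\in F_i,\quad\nabla g_i(x)\ne0,\quad\langle\nabla g_i(x),d\rangle=0.\tag{1}$$

*Then $F$ is a union of $2^{k-1}$ sheets, possibly empty, that are closed in $U$.*

**Proof.** Let $J(x):=\{i:x\in F_i\}$ and $X:=\{x\in F:|J(x)|=k\}$. The set $X$ is closed in $U$, and $J$ is locally constant on it. By (1) with $d=0$, at least one of the gradients $\nabla g_i(x)$, $i\in J(x)$, is nonzero. Let $R$ be the set of $x\in X$ at which exactly one is nonzero, and call that gradient $\nu(x)$. Then $R$ is closed in $U$, $\nu$ is continuous on $R$, and $\nu(x)$ is orthogonal to $T_F(x)$ by (1). If $k=1$, then $R=F$ and we are done.

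Let $k>1$, argue by induction, and set $V:=U\setminus R$. For $x\in X\setminus R$, put $n_i(x):=\|\nabla g_i(x)\|$ if $i\in J(x)$, $n_i(x):=0$ otherwise, and
$$\gamma_i:=n_i\Big(\sum_{j>i}n_j-\sum_{j<i}n_j\Big).$$
These functions are continuous on $X\setminus R$. At each point at least two of the $n_i$ are positive. The first such index has $\gamma_i>0$ and the last has $\gamma_i<0$.

Let $C_i^+$ and $C_i^-$ be the subsets of $X\setminus R$ where $\gamma_i=\max_j\gamma_j$ and $\gamma_i=\min_j\gamma_j$, respectively. They are disjoint, closed in $V$, and contained in $F_i\cap\{\nabla g_i\ne0\}$. Each of the families $(C_i^+)$ and $(C_i^-)$ covers $X\setminus R$. For each $i$, choose disjoint open sets $O_i^\pm$ with $C_i^\pm\subseteq O_i^\pm\subseteq V$, whose closures in $V$ lie in $\{\nabla g_i\ne0\}$.

For $z\in F\setminus R$ define
$$b_i(z):=-g_i(z)+\min\{1,\operatorname{dist}(z,F_i)^2\},\qquad B^\pm(z):=\min\{b_i(z):z\in O_i^\pm\},$$
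with $\min\emptyset=+\infty$. Both summands of $b_i$ are nonnegative. Let $F^+$ and $F^-$ be the closures in $V$ of $\{B^-\le B^+\}$ and $\{B^+\le B^-\}$, respectively, and let
$$F_i^\pm:=(F_i\cap F^\pm)\setminus O_i^\pm.$$
Then $F^+\cup F^-=F\setminus R$. No point lies in more than $k-1$ of the sets $F_i^+$, since each point of $X\setminus R$ lies in some $C_i^+$.

We check (1) for $F^+$ and the sets $F_i^+$. Let $x\in F^+$ and $d\in T_{F^+}(x)$. Taking closures does not change tangent cones, so $d=\lim(z_l-x)/t_l$ with $B^-(z_l)\le B^+(z_l)$. Let $i$ be given by (1) for $F$. If $x\notin O_i^+$, this index works. Otherwise $z_l\in O_i^+$ for large $l$, whence
$$B^-(z_l)\le B^+(z_l)\le b_i(z_l)=o(t_l).$$
Along a subsequence there is then a fixed $j$ with $z_l\in O_j^-$ and $b_j(z_l)=o(t_l)$. The last relation gives $x\in F_j$ and $\langle\nabla g_j(x),d\rangle=0$. As $x$ is in the closure of $O_j^-$, we have $\nabla g_j(x)\ne0$ and $x\notin O_j^+$. Thus $j$ works. The argument for $F^-$ is symmetric.

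By induction, $F\setminus R$ is a union of $2\cdot2^{k-2}$ sheets $G$ closed in $V$. Each set $G\cup R$ is closed in $U$. Its tangent cone equals $T_G(x)$ at $x\in G$ and is contained in $T_F(x)$ at $x\in R$. The normal fields on $G$ and on $R$ together form a Baire one map, because both sets are $F_\sigma$. Hence the sets $G\cup R$ are the required sheets. ■

To pass from sheets to inequalities we need a simple lemma.

**Lemma 6** *Let $F\ne\emptyset$ be closed and $e\ge0$ be continuous on $\mathbb R^n\setminus F$. Assume that $e(z)=o(\|z-x\|)$ as $z\to x$, for every $x\in F$. Then there is a differentiable function $\rho$ on $\mathbb R^n$ with $\rho>e$ off $F$, and with $\rho=0$ and $\nabla\rho=0$ on $F$.*

**Proof.** A partition of unity gives a smooth $\rho$ on $\mathbb R^n\setminus F$ with $e<\rho<e+\operatorname{dist}(\cdot,F)^2$. Extend it by zero. ■

We will also use the following theorem [2, Theorem 7]; see also [7, Corollary 3.2]. Let $F\subseteq\mathbb R^n$ be nonempty and closed, $f:F\to\mathbb R$, and $\nu:F\to\mathbb R^n$ be a Baire one map that is a derivative of $f$ relative to $F$. Then $f$ has an everywhere differentiable extension whose gradient on $F$ is $\nu$.

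**Proposition 7** *If $\operatorname{bd}S$ is a union of $M$ nonempty closed sheets, then $S$ has a nondegenerate description by $M$ differentiable functions.*

**Proof.** Denote the sheets by $F_\alpha$ and their fields by $\nu_\alpha$. Since $\nu_\alpha$ is a derivative of the zero function relative to $F_\alpha$, there is a differentiable $h_\alpha$ with $h_\alpha=0$ and $\nabla h_\alpha=\nu_\alpha$ on $F_\alpha$. Let $\pi$ be the metric projection onto $S$. It is nonexpansive, so for $x\in F_\alpha$
$$h_\alpha(\pi z)=\langle\nu_\alpha(x),\pi z-x\rangle+o(\|z-x\|)\le o(\|z-x\|).$$
Apply Lemma 6 to $F_\alpha$ and $(h_\alpha\circ\pi)_+$, and subtract the resulting function from $h_\alpha$. This gives a differentiable $u_\alpha$ that is negative on $S\setminus F_\alpha$, with $u_\alpha=0$ and $\nabla u_\alpha=\nu_\alpha$ on $F_\alpha$.

We claim that $e:=(\max_\alpha u_\alpha)_-$ satisfies the hypothesis of Lemma 6 with $F=S$. If not, there are $x\in\operatorname{bd}S$ and $z_l\notin S$ with $t_l:=\|z_l-x\|\to0$ and $(z_l-x)/t_l\to d$, such that $\langle\nu_\alpha(x),d\rangle<0$ whenever $x\in F_\alpha$. Take $\hat d$ with $x+\hat d\in\operatorname{int}S$; it satisfies the same strict inequalities. For large $l$, the segment from $z_l$ to $x+t_l\hat d$ meets $\operatorname{bd}S$ at some $z_l'$. Along a subsequence, the points $z_l'$ lie in one $F_\alpha$ and $(z_l'-x)/t_l\to d'\in[d,\hat d]$. Then $x\in F_\alpha$ and $\langle\nu_\alpha(x),d'\rangle=0$, a contradiction.

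Let $\rho$ be given by Lemma 6 for this $e$. The functions $u_\alpha+\rho$ have the same values and gradients as the $u_\alpha$ on $S$, and their maximum is positive off $S$. ■

We now turn to lower bounds.

**Proposition 8** *For all integers $r,N\ge1$ there is a compact convex set $S\subseteq\mathbb R^{(2r+1)N+1}$, with nonempty interior, that has a qualified description by $(2r-1)N+1$ functions of class $C^\infty$, and whose nondegenerate descriptions of rank at most $r$ all have at least $2^N$ members.*

**Proof.** *Construction.* For $\xi\in\mathbb R^{2r-1}$ put $\xi_0:=0$ and, with indices running from $0$ to $2r-1$,
$$\mu(\xi):=\max_b\xi_b,\qquad P(\xi):=\prod_{b<c}(\xi_b-\xi_c),\qquad G(\xi,u,s):=\frac{u^2}{1-\|\xi\|^2-P(\xi)^2/(1-s)}.$$
The function $p^2/(1-s)$ is convex for $s<1$. So the Hessian of $\|\xi\|^2+P^2/(1-s)$ is the sum of a positive semidefinite matrix and the block $2I+2P(1-s)^{-1}\nabla^2P$. Near the origin, therefore, the denominator of $G$ is positive and concave, and $G$ is nonnegative and convex. Moreover, $\partial G/\partial s$ is $u^2P^2$ times a positive smooth function.

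Set $\varphi_0:=0$ on $\mathbb R^0$ and
$$\varphi_N(\xi,u,a,z):=\mu(\xi)+G\big(\xi,u,a+\varphi_{N-1}(z)\big).$$
Near the origin of $\mathbb R^{(2r+1)N}$, this function is convex and nonnegative, and $\varphi_N(0)=0$.

Fix a small $\delta>0$. Let $\lambda$ be a smooth, convex, nondecreasing function that vanishes near $0$ and satisfies $\lambda(t)>\sqrt t$ for $t\ge\delta^2$. The function $\kappa(x,y):=y-\lambda(\|x\|^2+y^2)$ is concave, and $\{\kappa\ge0\}$ is a compact subset of the open ball $B_\delta$. Define
$$S:=\{(x,y)\in B_\delta:\varphi_N(x)\le\kappa(x,y)\}.$$
This set is compact and convex, and it coincides with $\operatorname{epi}\varphi_N$ near the origin.

*A qualified description.* Let $\xi^1,\dots,\xi^N$ be the successive $\xi$-variables of $\varphi_N$, the outermost first. For $\sigma\in\{0,\dots,2r-1\}^N$, obtain $f_\sigma\le\varphi_N$ by replacing each $\mu(\xi^j)$ with $\xi^j_{\sigma_j}$. Multiply $f_\sigma$ by a nonnegative cutoff equal to $1$ for $\|x\|\le\delta$, so that it is globally smooth. Note that $f_0\ge0$.

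When $P(\xi)\ne0$, let $\beta(\xi)$ be the unique index attaining $\mu(\xi)$. Let $\omega(t):=e^{-1/t^2}$, with $\omega(0):=0$. The constraints are $g_0:=f_0-\kappa$ and
$$g_{j,b}:=\Big(\prod_{i<j}\omega(P(\xi^i))\Big)\big(f_{(\beta(\xi^1),\dots,\beta(\xi^{j-1}),b,0,\dots,0)}-\kappa\big)\qquad(1\le j\le N,\ 1\le b\le2r-1),$$
where $g_{j,b}:=0$ if the product vanishes. They are of class $C^\infty$, because $\beta$ is locally constant off $\{P=0\}$ and $\omega\circ P$ is flat on that set. They are nonpositive on $S$, and $g_0\le0$ forces $(x,y)\in B_\delta$.

Fix $(x,y)\in B_\delta$. Let $l$ be the first index with $P(\xi^l)=0$, or $l:=N$ if there is none. Let $\Sigma$ consist of the $2r$ words $(\beta(\xi^1),\dots,\beta(\xi^{l-1}),b,0,\dots,0)$. Since $\partial G/\partial s$ is nonnegative and is $O(P^2)$,
$$\varphi_N(x')=\max_{\sigma\in\Sigma}f_\sigma(x')+O(\|x'-x\|^2).\tag{2}$$
For $\sigma\in\Sigma$, the function $f_\sigma-\kappa$ is, near $(x,y)$, a smooth positive multiple of a constraint: the one indexed by the position and value of the last nonzero entry of $\sigma$, or $g_0$ if $\sigma=0$. By (2), the constraints therefore describe $S$. At a boundary point, $N_S$ is generated by the subdifferential of $\varphi_N-\kappa$. By (2), this is the convex hull of the gradients of those $f_\sigma-\kappa$, $\sigma\in\Sigma$, that vanish there. Hence the description is qualified.

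*The lower bound.* We show by induction that, in any local nondegenerate description of rank at most $r$ of $\operatorname{epi}\varphi_N$ near the origin, at least $2^N$ functions vanish at the origin. For $N=0$ this follows from continuity.

Let $N\ge1$, take small $\xi,u$ with $uP(\xi)\ne0$, and consider the affine map
$$A(z,y):=\big(\xi,u,-y,z,\ \mu(\xi)+G(\xi,u,0)\big).$$
As $G(\xi,u,\cdot)$ is strictly increasing, $A^{-1}(\operatorname{epi}\varphi_N)$ coincides with $\operatorname{epi}\varphi_{N-1}$ near the origin, and interior points correspond to interior points. Composition with $A$ transforms tangential subdifferentials by the adjoint of its linear part, so it does not increase the rank. It preserves nondegeneracy, because a nonzero normal is strictly negative on directions pointing into the interior. Thus at least $2^{N-1}$ constraints vanish at $A(0,0)$. Letting $u\to0$, at least $2^{N-1}$ vanish at $(\xi,0,0,0,\mu(\xi))$.

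For each $b\in\{0,\dots,2r-1\}$, choose $\xi$ with $P(\xi)\ne0$ and $\beta(\xi)=b$, and put $d_b:=(\xi,0,0,0,\mu(\xi))$. There is a set $H_b$ of $2^{N-1}$ constraints that vanish at $td_b$ along a sequence $t\downarrow0$. Each $h\in H_b$ satisfies $h(0)=0$ and $h'(0,d_b)=0$. Hence $\partial_Th(0)$ contains a nonzero normal orthogonal to $d_b$.

The normal cone at the origin is generated by the $2r$ linearly independent vectors $v_c:=(e_c,0,0,0,-1)$, where $e_0:=0$. Since $\langle v_c,d_b\rangle<0$ for $c\ne b$, that normal is a positive multiple of $v_b$. By the rank assumption, a constraint belongs to at most $r$ of the sets $H_b$. Their union thus has at least $2r\cdot2^{N-1}/r=2^N$ members. ■

Without continuity of the gradients, the obstruction becomes absolute.

**Proposition 9** *For every $r\ge1$ there is a closed convex set $S\subseteq\mathbb R^{r+3}$, with nonempty interior, that has a qualified description by $r+2$ differentiable, locally Lipschitz functions, but no nondegenerate description of rank at most $r$.*

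**Proof.** *Construction.* We use coordinates $(s,t,u,y)\in\mathbb R\times\mathbb R^r\times\mathbb R\times\mathbb R$ and write $v:=y-s^2-u^2$. Let $a_0,\dots,a_r$ be the vertices of a simplex in $\mathbb R^r$ with the origin in its interior. Put $\mu(t):=\max_b\langle a_b,t\rangle$ and $\Theta:=\frac12\operatorname{conv}\{a_0,\dots,a_r\}$. Take a dense sequence $(s_j,\theta_j)$ in $[0,1]\times\Theta$ with distinct $s_j$. For numbers $\varepsilon_j\in(0,2^{-j}]$ to be chosen, set
$$\psi_j:=\langle\theta_j,t\rangle+\varepsilon_ju-(s-s_j)^2-u^2,\qquad L_j:=\psi_j-v.$$
Each $L_j$ is affine in $(s,t,u,y)$, so
$$S:=\{v\ge\mu(t),\ L_j\le0\ \forall j\}$$
is closed and convex. It is the epigraph of the finite function $f:=s^2+u^2+\max\{\mu(t),\sup_j\psi_j\}$. It contains the points $p(s):=(s,0,0,s^2)$ in its boundary.

On $K_j:=\{v\ge\mu(t),\ L_j\ge0\}$ we have
$$\tfrac12\mu(t)+(s-s_j)^2+u^2\le\varepsilon_ju,\qquad0\le v\le2\varepsilon_ju.$$
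Hence $K_j$ is compact, shrinks to $p(s_j)$ as $\varepsilon_j\to0$, and satisfies $u\ge2(s-s_j)^2$. The open set
$$\Gamma_j:=\{\|(t,u,v)\|<\tfrac12(s-s_j)^2\}$$
misses $K_j$ and contains $p(s_i)$ for every $i\ne j$. Choose the $\varepsilon_j$ successively so that $K_j\subseteq\Gamma_i$ for all $i<j$. The sets $K_j$ are then pairwise disjoint.

*A qualified description.* Let $\chi:[0,\infty]\to[0,1]$ be smooth, equal to $0$ on $[0,\frac14]$ and to $1$ on $[1,\infty]$. Let $\eta_j\ge0$ be smooth with compact support, equal to $1$ near $K_j$ and to $0$ near $K_i$ for $i<j$. Define
$$w_j:=\chi\Big(\frac{\|(t,u,v)\|^2}{(s-s_j)^4}\Big),\qquad H_j:=\eta_jw_jL_j,\qquad H_j(p(s_j)):=0.$$
The function $H_j$ is smooth off $p(s_j)$. Near that point, wherever $w_j\neq1$, we have $L_j=O((s-s_j)^2)$ and $\nabla w_j=O((s-s_j)^{-2})$. Therefore $H_j$ is differentiable at $p(s_j)$ with gradient $\nabla L_j$, and $\nabla H_j$ is bounded. On $K_j$, the function $H_j$ has the values and the gradient of $L_j$. It vanishes near every other $K_i$.

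Choose $c_j>0$ with $\sum_jc_j(\sup|H_j|+\sup\|\nabla H_j\|)<\infty$. Then $g:=\sum_jc_jH_j$ is Lipschitz and differentiable, and $g\le0$ on $S$. On $K_j$ we have $g=c_jL_j$ and $\nabla g=c_j\nabla L_j$. Thus $g$ and the $r+1$ polynomials $g_b:=\langle a_b,t\rangle-v$ describe $S$.

Let $f_J$ be defined like $f$, using only $\psi_1,\dots,\psi_J$. Then
$$0\le f-f_J\le(2^{-J}|u|-u^2)_+.$$
So $f=f_J$ near any point with $u\ne0$ once $J$ is large. At points with $u=0$, the values agree and the directional derivatives differ by at most $2^{-J}$ on unit vectors. At most one $L_j$ vanishes at a given point of $S$, and that point lies in $K_j$. It follows that $N_S$ is generated by the gradients of the vanishing $g_b$ and $L_j$. Hence the description is qualified.

*No nondegenerate description.* Suppose that $(h_\alpha)$ is one, of rank at most $r$. The boundary of a closed set is nowhere dense, so there is an open interval in $[0,1]$ on which each $h_\alpha\circ p$ vanishes either everywhere or nowhere. Consider the indices $\alpha$ of the first kind. For each rational vector $d$, the function $s\mapsto h_\alpha'(p(s),d)$ is a pointwise limit of continuous difference quotients. By Baire's theorem, these countably many functions have a common point of continuity $s^*$.

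Fix $\theta\in\Theta$ and pass to a subsequence with $(s_j,\theta_j)\to(s^*,\theta)$. The cone $N_S(p(s_j))$ is generated by the linearly independent vectors $(2s_j,a_b,0,-1)$, $0\le b\le r$, and $(2s_j,\theta_j,\varepsilon_j,-1)$. The last one spans an extreme ray. Since $(h_\alpha)$ is qualified, a positive multiple of it lies in $\partial_Th_\alpha(p(s_j))$ for some active $\alpha$, which we may take independent of $j$.

By the choice of $s^*$, these multiples are bounded, and any cluster point lies in $\partial_Th_\alpha(p(s^*))$. It is nonzero by nondegeneracy. Hence
$$(2s^*,\theta,0,-1)\in\operatorname{span}\partial_Th_\alpha(p(s^*)).$$
For a given $\alpha$, this confines $\theta$ to a proper affine subspace of $\mathbb R^r$. Finitely many such subspaces cannot cover $\Theta$, a contradiction. ■

We can now state our main theorem.

**Theorem 10** *The following statements concern closed convex sets with nonempty interior.*

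*i) Let $S$ have a qualified description by $C^1$ functions, at most $k$ of which vanish at any one boundary point. Then $S$ has a nondegenerate description by at most $2^{k-1}$ differentiable functions. In particular, $m$ constraints can be replaced by $2^{m-1}$.*

*ii) For every $m\ge2$, some compact set in $\mathbb R^{3m-2}$ has a qualified description by $m$ functions of class $C^\infty$, but no nondegenerate description of rank one with fewer than $2^{m-1}$ members.*

*iii) Some set in $\mathbb R^4$ has a qualified description by three differentiable functions, but no nondegenerate description of rank one.*

**Proof.** By Lemma 3, Proposition 5 applies with $U=\mathbb R^n$, $F=\operatorname{bd}S$ and $F_i=F\cap g_i^{-1}(0)$. Proposition 7 then gives i). Statements ii) and iii) are the case $r=1$ of Propositions 8 and 9. ■

**Remark 11** *The number three in iii) is minimal.* Take a qualified description by at most two differentiable functions, and let $F_i:=\operatorname{bd}S\cap g_i^{-1}(0)$. Where $N_S(x)$ is a ray, let $\nu_i(x)$ be the unit normal. At the other boundary points both gradients are nonzero, and we put $\nu_i:=\nabla g_i/\|\nabla g_i\|$. The map $\nu_i$ is continuous at points of the first kind, and gradients are Baire one. So the restriction of $\nu_i$ to every nonempty closed subset of $F_i$ has a point of continuity, which means that $\nu_i$ is Baire one. By Lemma 3 and the differentiability of $g_i$, the sets $F_i$ are sheets, and Proposition 7 applies.

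**Remark 12** *The new constraints in i) cannot in general be taken of class $C^1$.* The polynomials $t-y$, $-t-y$ and $t^2+u^4-y^2$ form a qualified description of $\{y\ge\sqrt{t^2+u^4}\}$. Along the boundary curves with $t=cu^2$, $c\in\mathbb R$, the unit normals have infinitely many different limits at the origin. A nondegenerate $C^1$ description would allow only finitely many.

Our last result shows that the exponential gap for differentiable constraints occurs even for polynomial systems. On the same sets, the generality of [10] removes it.

**Proposition 13** *For every $m\ge2$, some compact convex set $S\subseteq\mathbb R^m$ with nonempty interior has the following properties.*

*i) It has a qualified description by $m$ polynomials.*

*ii) Each of its nondegenerate descriptions by differentiable functions has at least $2^{m-1}$ members.*

*iii) It has a nondegenerate description by two continuous functions that are Gateaux differentiable where active.*

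**Proof.** For $(x,y)\in\mathbb R^{m-1}\times\mathbb R$ and $\sigma\subseteq\{1,\dots,m-1\}$, put
$$q:=1-\|x\|^2-y^2,\qquad p_j:=x_1^2\cdots x_{j-1}^2x_j,\qquad f_\sigma:=\varepsilon\sum_{j\in\sigma}p_j-q.$$
Choose $\varepsilon>0$ so small that every $f_\sigma$ is strongly convex on the ball of radius $2$. Let $\Phi:=\max_\sigma f_\sigma=\varepsilon\sum_j(p_j)_+-q$ and $S:=\{\Phi\le0\}$. This is a convex subset of the unit ball.

At $z=(x,y)\in\operatorname{bd}S$, let $l$ be the first index with $x_l=0$; if there is none, let $l:=m$ and $p_m:=0$. With $\tau:=\{i<l:x_i>0\}$, we have
$$\Phi'(z,d)=\langle\nabla f_\tau(z),d\rangle+\varepsilon\langle\nabla p_l(z),d\rangle_+.\tag{3}$$

i) Take $g_0:=-q$ and $g_j:=-\prod_{\max\sigma=j}(-f_\sigma)$ for $1\le j<m$. These are nonpositive on $S$. On the unit ball, $|p_j|<|p_i|$ whenever $i<j$ and $p_i\ne0$.

Suppose that $q\ge0$ and $\Phi>0$, and let $j$ be the first index with $\varepsilon\sum_{i\le j}(p_i)_+>q$. Then $p_j>0$, and $p_i\ne0$ for $i<j$. The factor of $g_j$ with $\sigma=\{i\le j:p_i>0\}$ is negative. Every other factor is at least $\varepsilon(|p_i|-p_j)>0$ for some $i<j$. So $g_j>0$, and the $g_j$ describe $S$.

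By (3), $N_S(z)$ is generated by the $\nabla f_\sigma(z)$ with $\sigma=\tau$ and, if $l<m$, $\sigma=\tau\cup\{l\}$. For each such $\sigma\neq\emptyset$, the factor $-f_\sigma$ is the only vanishing factor of $g_{\max\sigma}$ at $z$. Also $f_\emptyset=g_0$. Thus the description is qualified.

ii) For small $x$, the upper boundary of $S$ is the graph of $\varphi(x):=\big(1-\|x\|^2-\varepsilon\sum_j(p_j)_+\big)^{1/2}$. Suppose that $x_1,\dots,x_{l-1}$ are nonzero and the remaining coordinates of $x$ vanish. We show by downward induction on $l$ that at least $2^{m-l}$ constraints vanish at $z=(x,\varphi(x))$. The case $l=m$ is clear.

For $l<m$, consider the two boundary curves above $x\pm te_l$. On each of them, a fixed set of $2^{m-l-1}$ constraints vanishes along a sequence $t\downarrow0$, and hence at $z$. The tangent vectors of the curves at $z$ are $(e_l,-c)$ and $(-e_l,0)$, with $c>0$. Their sum points into the interior of $S$, so no nonzero normal is orthogonal to both. Thus the two sets of constraints are disjoint. The case $l=1$ gives ii).

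iii) Define the continuous function
$$w:=\varepsilon\sum_j\frac{p_j\Phi^2}{\Phi^2+p_j^6},$$
each term being $0$ where $p_j=0$. Let $h_1:=\Phi-w_+$ and $h_2:=\Phi-w_-$. Since $\max\{h_1,h_2\}=\Phi$, they define $S$, and they are active exactly on $\operatorname{bd}S$.

Fix $z\in\operatorname{bd}S$ and $d\ne0$. For small $t>0$ we have $c't^2\le|\Phi(z+td)|\le Ct$ with some $c',C>0$; when $\Phi'(z,d)=0$, the lower bound follows from strong convexity. So the $j$-th term of the sum is $O(t^2)$ if $p_j(z)\ne0$, and is $t\langle\nabla p_j(z),d\rangle+o(t)$ otherwise. Hence $w'(z,d)=\varepsilon\langle\nabla p_l(z),d\rangle$.

By (3), the Gateaux gradients of $h_1$ and $h_2$ at $z$ are $\nabla f_\tau(z)$ and $\nabla(f_\tau+\varepsilon p_l)(z)$. Both are nonzero, being gradients of functions that are convex on the ball of radius $2$, vanish at $z$, and are negative at the origin. ■

## References

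[1] Andreani, R.; da Rosa, M.; Secchin, L. D.: A new constant-rank-type condition related to MFCQ and local error bounds. Preprint, Optimization Online, 2025.

[2] Aversa, V.; Laczkovich, M.; Preiss, D.: Extension of differentiable functions. *Comment. Math. Univ. Carolin.* 26 (1985), 597–609.

[3] Chieu, N. H.; Jeyakumar, V.; Li, G.; Mohebi, H.: Constraint qualifications for convex optimization without convexity of constraints: new connections and applications to best approximation. *European J. Oper. Res.* 265 (2018), 19–25.

[4] Dutta, J.; Lalitha, C. S.: Optimality conditions in convex optimization revisited. *Optim. Lett.* 7 (2013), 221–229.

[5] Gould, F. J.; Tolle, J. W.: A necessary and sufficient qualification for constrained optimization. *SIAM J. Appl. Math.* 20 (1971), 164–172.

[6] Kechris, A. S.: Classical Descriptive Set Theory. Springer, New York 1995.

[7] Koc, M.; Kolář, J.: Extensions of vector-valued functions with preservation of derivatives. arXiv:1602.05750.

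[8] Lasserre, J. B.: On representations of the feasible set in convex optimization. *Optim. Lett.* 4 (2010), 1–5.

[9] Lu, S.: Implications of the constant rank constraint qualification. *Math. Program.* 126 (2011), 365–392.

[10] Martínez-Legaz, J. E.: Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints. *Optim. Lett.* 9 (2015), 1017–1023. Numbering follows manuscript OPTL-D-14-00259R1.

[11] Pshenichnyi, B. N.: Necessary Conditions for an Extremum. Marcel Dekker, New York 1971.

[12] Rockafellar, R. T.: Convex Analysis. Princeton University Press, Princeton 1970.
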